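\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.3in]{geometry}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Tracking the gradients with limited memory:\\ The best stepsize that a Hessian sketch can buy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the stepsize of SVRG can be increased by control variates built from a compressed Hessian. For least squares in dimension $d$, let $L$ be the largest eigenvalue of the Hessian and $\tau_k$ the sum of all but the $k$ largest. We first show that the action matching sketch of Gower, Le Roux and Bach, with rank $O(k)$, is stable with a stepsize of order $1/(L+\tau_k)$. For their curvature matching sketch, $\tau_k$ becomes the geometric mean $\sqrt{\tau_0\tau_k}$. We then prove that no symmetric Hessian approximation whose memory is a small constant times $kd$ beats action matching by more than a constant factor. This holds for every dataset of subexponential size, after a random well-conditioned change of coordinates. Finally, we find the best rate available when tracking is combined with reconditioning, and show that reconditioning alone attains it.
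\end{abstract}

\section{Introduction}
Consider the least-squares problem
\[
\min_{\theta\in\R^d}F(\theta)=\frac1N\sum_{i=1}^N f_i(\theta),\qquad f_i(\theta)=\tfrac12(x_i^\top\theta-y_i)^2,
\]
with minimizer $\theta^\ast$. We write $g_i$ and $H_i=x_ix_i^\top$ for the gradient and Hessian of $f_i$, and $g$ and $H$ for those of $F$. The eigenvalues of $H$ are $L=\lambda_1\geq\dots\geq\lambda_d=\mu>0$, and
\[
\kappa=L/\mu,\qquad \tau_k=\sum_{j>k}\lambda_j,\qquad L_{\max}=\max_i\norm{x_i}^2 .
\]

Batch gradient descent can use a stepsize of order $1/L$. SVRG \citep{jz} uses $1/L_{\max}$, or $1/\tau_0$ with non-uniform sampling \citep{xz}, and both can be $d$ times smaller.

\citet{glb} close this gap by letting the control variates follow the gradients through the Hessians. As the full Hessian takes $d^2$ numbers, they propose approximations whose average is cheap to store: diagonal matrices, \emph{curvature matching} (CM) and \emph{action matching} (AM). Their guarantee depends on a relative error $\eta$, which they do not evaluate for these approximations. We ask the following question. \emph{Among all Hessian approximations that fit in a given memory, which one allows the largest stepsize, and what is that stepsize?}

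Low-rank sketches are better understood as preconditioners. \citet{gos} replace $\tau_0$ by $k\lambda_k+\tau_k$ in the complexity of SVRG, and \citet{promise} develop sketched preconditioners for more general losses. The residual of a low-rank approximation also governs the subspace-constrained coordinate descent of \citet{lr}. These are all upper bounds.

When full Hessians may be kept, the oracle complexity of convex finite sums has recently been determined up to logarithms for standard classes of methods \citep{tk,zclz}. These results do not charge for storage. \citet{ssv} prove a memory lower bound for streaming regression, which concerns the accuracy and not the spectrum.

Our contributions are the following:
\begin{itemize}
\item We show in Section~\ref{sec:control} that a tracking method is governed by one stability threshold $\gamma_\ast$.
\item We bound this threshold in Section~\ref{sec:approx} for AM and CM. The gain of CM is real, although no analysis through $\eta$ can detect it.
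\item We define in Section~\ref{sec:memory} a class of tracking schemes that is restricted by memory and not by computation.
\item Our main result, in Section~\ref{sec:theory}, is that AM is optimal in this class, up to a constant in the stepsize and a logarithm in the memory. In the same sense, tracking adds nothing to the best reconditioning. Whether the two uses of the Hessian are worth combining was left open by \citet{glb}.
\end{itemize}

The closest lower bound we know is in a recent paper on high-dimensional regression \citep[Appendix~C.7]{shape}, which bounds the number of bits needed to encode a good preconditioner. There the stored message determines a single matrix. A control variate is an arbitrary function of both the message and the sampled point, so the dynamics are not determined by the message. Lemma~\ref{lem:key} is our tool for this difficulty.

\section{Control variates and stable stepsizes}
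\label{sec:control}
Let $\hat H_i$ be symmetric approximations of the $H_i$, with average $\hat H$ and residuals $R_i=H_i-\hat H_i$. We sample $i$ with probability $p_i$, where $p_i>0$ whenever $R_i\neq0$. An epoch starts at $\theta_0=\bar\theta$ and repeats
\[
\theta_{t+1}=\theta_t-\gamma\Big(g(\bar\theta)+\hat H(\theta_t-\bar\theta)+\frac{g_i(\theta_t)-g_i(\bar\theta)-\hat H_i(\theta_t-\bar\theta)}{Np_i}\Big).
\]
The choices $\hat H_i=0$ and $\hat H_i=H_i$ give SVRG and the SVRG2 method of \citet{glb}. For least squares the update reads
\begin{equation}\label{eq:update}
\theta_{t+1}=\theta_t-\gamma\big(g(\bar\theta)+A_i(\theta_t-\bar\theta)\big),\qquad A_i=\hat H+\frac{R_i}{Np_i},\qquad \E_iA_i=H .
\end{equation}
We borrow the threshold that \citet{db} introduced for stochastic gradient descent (see also \citealp{mm}):
\begin{equation}\label{eq:threshold}
\frac2{\gamma_\ast}=\max_{X\succeq0,\ X\neq0}\frac{\E_i\Tr(A_iXA_iX)}{\Tr(XHX)} .
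\end{equation}
A stepsize is \emph{stable} if $\gamma\leq\gamma_\ast$. The next proposition justifies the name. All proofs are in the Appendix.

\begin{proposition}\label{prop:stable}
Keep the $\hat H_i$ and the $p_i$ fixed.
\begin{enumerate}
\item[(a)] Let $\gamma\leq\gamma_\ast/40$, and let each epoch have length $T\geq10/(\gamma\mu)$ and return the average of $\theta_0,\dots,\theta_{T-1}$. After $K$ epochs,
\[
\E F(\bar\theta_K)-F(\theta^\ast)\leq2\kappa\sqrt d\;2^{-K}\big(F(\bar\theta_0)-F(\theta^\ast)\big).
\]
\item[(b)] If $\gamma>\gamma_\ast$, then $\limsup_t(\E\norm{\theta_t-\bar\theta}^2)^{1/t}>1$ for every $\bar\theta$ outside a proper affine subspace.
\end{enumerate}
\end{proposition}

The mean of $\theta_t$ follows batch gradient descent, whose slowest mode decays as $(1-\gamma\mu)^t$. Thus $1/(\gamma_\ast\mu)$ is the time scale of the method. Taking for $X$ the projector on a top eigenvector shows that $\gamma_\ast\leq2/L$. For SVRG the best sampling is $p_i\propto\norm{x_i}^2$, which gives $\gamma_\ast=2/\tau_0$ \citep{db}.

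Reconditioning replaces $\gamma$ in~\eqref{eq:update} by a matrix $P\succ0$. This is the same as using the stepsize $1$ on the data $P^{1/2}x_i$. Accordingly, we call $P$ \emph{stable} if
\begin{equation}\label{eq:Pstable}
\E_i\Tr(A_iXA_iX)\leq2\Tr(P^{-1}XHX)\qquad\text{for all }X\succeq0,
\end{equation}
and we call $\lambda_{\min}(PH)$ its \emph{rate}. For $P=\gamma I$ the rate is $\gamma\mu$.

\section{Approximations of the Hessian}
\label{sec:approx}
For a sketch $S\in\R^{d\times k}$ of rank $k<d$, let
\[
\Pi=S(S^\top HS)^{-1}S^\top H,\qquad H_S=\Pi^\top H\Pi,\qquad \tau_S=\Tr(H-H_S).
\]
The matrix $H_S$ is the Nystr\"om approximation of $H$. We have $\tau_S\geq\tau_k$, with equality when $S$ holds the top $k$ eigenvectors. If $S$ is standard Gaussian and $k\geq r+2$, then $\E\tau_S\leq(1+\frac r{k-r-1})\tau_r$ \citep[Theorem~4.1]{tyuc}. In particular, $\E\tau_S\leq2\tau_r$ for $k=2r+1$. We split each point as $x_i=a_i+b_i$, with $a_i=\Pi^\top x_i$.

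\subsection{Action matching}
AM uses $\hat H_i=\Pi^\top H_i(I-\Pi)+H_i\Pi$. Its residual factors as $R_i=(I-\Pi)^\top H_i(I-\Pi)=b_ib_i^\top$, so only the part of the data missed by the sketch creates noise.

\begin{proposition}\label{prop:am}
For every dataset and every $S$, AM with $p_i\propto\norm{b_i}^2$ has $\gamma_\ast\geq2/(L+\tau_S)$.
\end{proposition}

\subsection{Curvature matching}
CM uses $\hat H_i=\Pi^\top H_i\Pi=a_ia_i^\top$. Whenever $\theta_t-\bar\theta$ lies in $\ker\Pi$, which has dimension $d-k$, its gradient estimate is exactly that of SVRG. The error $\eta$ of \citet{glb} is defined by $\frac1N\sum_iR_i^2\preceq\eta L_{\max}H$. On data with Gaussian fourth moments, testing this inequality on $\ker\Pi$ gives $\eta L_{\max}\geq\tau_0$. By that measure CM gains nothing, and yet it allows larger steps.

\begin{proposition}\label{prop:cm}
For every dataset and every $S$, CM with $p_i\propto\norm{b_i}\,\norm{2a_i+b_i}$ has
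\[
\gamma_\ast\geq\frac2{L+4\sqrt{\tau_0\tau_S}} .
\]
Conversely, suppose that $2k<d$ and that the empirical moments of the data agree with those of $\mathcal N(0,H)$ up to order eight. Then $\gamma_\ast\leq1296/\sqrt{\tau_0\tau_{2k}}$ for every $S$ and every sampling.
\end{proposition}

Finite datasets with these moments exist for every $H$ \citep{sz}. The geometric mean has a simple interpretation. Under CM, an error in the top eigenspace cannot feed itself directly. It must pass through the tail and come back, and the two legs have gains of order $\gamma\tau_k$ and $\gamma\tau_0$.

\subsection{Comparing approximations}
Take such Gaussian-like data with $r$ eigenvalues equal to $1$ and the others equal to $1/(d-r)$, where $d\geq11r$. With a Gaussian sketch of rank $2r+1$, and with probability at least $0.9$, the best thresholds have the following orders.
\begin{center}
\begin{tabular}{ccccc}\toprule
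& SVRG & CM & AM & SVRG2\\\midrule
$\gamma_\ast$ & $1/r$ & $1/\sqrt r$ & $1$ & $1$\\\bottomrule
\end{tabular}
\end{center}
CM and AM store the same matrices $S$ and $HS$. The ranking agrees with the advantage of AM in the experiments of \citet{glb}.

\section{Tracking with limited memory}
\label{sec:memory}
A \emph{scheme of size $B$} consists of:
\begin{itemize}
\item a summary $s\in\{0,1\}^B$, which is any function of the whole dataset;
\item symmetric matrices $\hat H_i=h_i(s,x_i)$, where the $h_i$ are any functions;
\item for each $s$, a linear space $\mathcal V_s$ of dimension at most $B$ that contains $\hat H$ whenever the summary is $s$.
\end{itemize}
The scheme therefore keeps $B$ bits that select the approximation, and $B$ exact real numbers that hold its average. The probabilities $p_i$ and the scalar stepsize may depend on the whole dataset and are not charged. A preconditioner, if there is one, is a function $P(s)$ of the summary and includes the stepsize. All maps are Borel, and they may depend on the labels.

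Any fixed linear map from Hessians to a $B$-dimensional space of symmetric matrices is such a scheme. The diagonal is an example, with $B=d$. So are AM, CM and their combinations with a diagonal once $\Pi$ is stored in finite precision, however $S$ was chosen.

\begin{proposition}\label{prop:upper}
Let $1\leq k\leq d/8$ and $0<\mu_0\leq L_0$. There are two schemes of size $O(kd\log(dL_0/\mu_0))$ with the following guarantees on every dataset with $\mu_0I\preceq H\preceq L_0I$.
\begin{enumerate}
\item[(a)] The first is AM with a rounded $\Pi$. It has $\gamma_\ast\geq2/(L+24\tau_k)$.
\item[(b)] The second has $\hat H_i=0$ and a stable preconditioner of rate at least $\lambda_{d-k}/(3\tau_k)$.
\end{enumerate}
\end{proposition}

Part (b) is the construction of \citet{gos}, applied to both ends of the spectrum. We include it as a benchmark.

\section{Theoretical Analysis and Discussion}
\label{sec:theory}
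\textbf{Optimality:} We now show that neither guarantee can be improved. Our assumptions are as follows, with $C$ a universal constant.
\begin{itemize}
\item The points $x_1,\dots,x_N$ are arbitrary, with $H\succ0$ and $\ln(N+1)\leq d/16$.
\item The integers $k$ and $B$ satisfy $C(1+B/d)\leq k\leq d/8$.
\item The scheme has size $B$. It may be designed with full knowledge of the $x_i$, but it is run on the points $\tilde x_i=Jx_i$ for a random matrix $J$.
\end{itemize}

\begin{proposition}[Main result]\label{prop:main}
There is a distribution for $J$, depending only on $H$ and $k$, such that for every such scheme the following hold with probability at least $1-6e^{-d/54}$. We have $\norm{J-I}\leq1/2$ and, on the data $\tilde x_i$,
\begin{enumerate}
\item[(a)] the threshold satisfies $\gamma_\ast\leq\min\{2/L,\ C/\tau_k\}$;
\item[(b)] if the preconditioner $P(s)$ is stable, its rate is at most $C\lambda_{d-k}/\tau_k$.
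\end{enumerate}
\end{proposition}

The $j$-th eigenvalue of the new Hessian $JHJ^\top$ lies in $[\lambda_j/4,\,9\lambda_j/4]$, so these bounds match Proposition~\ref{prop:upper} up to constants. Randomized schemes are covered by conditioning on their random seed.

\textbf{The price of a larger stepsize:} Since $\tau_0\leq kL+\tau_k$, part (a) gives $\gamma_\ast\tau_0\leq2k+C$. On the perturbed data, a scheme of size $B$ therefore improves on optimally sampled SVRG by a factor $O(1+B/d)$ at most. A diagonal gains only a constant, so any larger gain from it relies on special coordinates, as with sparse data. If all eigenvalues are comparable, the stepsize stays of order $1/\tau_0$ until the memory is of order $d^2$.

\textbf{Comparison with reconditioning:} Part (b) allows any tracking together with any reconditioning. Its bound is attained without tracking, for every spectrum. The combination can thus save at most a constant in the rate and a logarithm in the memory. Tracking alone reaches the same rate when $L=O(\tau_k)$ and $\lambda_{d-k}=O(\mu)$.

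\textbf{Scope:} For a generalized linear model $f_i(\theta)=\varphi_i(x_i^\top\theta)$ with $\varphi_i''>0$, the Hessians at the optimum are $\varphi_i''(x_i^\top\theta^\ast)x_ix_i^\top$, and the weights do not change under $x_i\mapsto Jx_i$. Our bounds therefore also apply to the iteration linearized at $\theta^\ast$. We make no global claim for such losses. Proposition~\ref{prop:main} concerns stable iterations of the form~\eqref{eq:update}. It does not cover momentum, approximations that change within an epoch, or unstable steps run for very short epochs. Its constant is far too large to predict behavior at a rank such as $k=10$.

\section{Conclusion}
A memory of about $kd$ numbers buys a stepsize of order $1/(L+\tau_k)$, and action matching with a Gaussian sketch attains it. Curvature matching stores the same matrices and obtains only the geometric mean $\sqrt{\tau_0\tau_k}$ in place of $\tau_k$. Two questions remain: whether the logarithm in the memory is necessary, and whether non-symmetric approximations obey the same lower bound.

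\begin{thebibliography}{99}\small
\bibitem[arXiv:2612.08755(2026)]{shape} Preconditioning and momentum are all you need for high-dimensional linear regression. arXiv:2612.08755, 2026.
\bibitem[D\'efossez and Bach(2014)]{db} A.~D\'efossez and F.~Bach. Constant step size least-mean-square: bias-variance trade-offs and optimal sampling distributions. arXiv:1412.0156, 2014.
\bibitem[Frangella et~al.(2023)]{promise} Z.~Frangella, P.~Rathore, S.~Zhao and M.~Udell. PROMISE: Preconditioned stochastic optimization methods by incorporating scalable curvature estimates. arXiv:2309.02014, 2023.
\bibitem[Gonen et~al.(2016)]{gos} A.~Gonen, F.~Orabona and S.~Shalev-Shwartz. Solving ridge regression using sketched preconditioned SVRG. arXiv:1602.02350, 2016.
\bibitem[Gower et~al.(2017)]{glb} R.~M. Gower, N.~Le~Roux and F.~Bach. Tracking the gradients using the Hessian: A new look at variance reducing stochastic methods. arXiv:1710.07462, 2017.
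\bibitem[Johnson and Zhang(2013)]{jz} R.~Johnson and T.~Zhang. Accelerating stochastic gradient descent using predictive variance reduction. \emph{NIPS}, 2013.
\bibitem[Lok and Rebrova(2025)]{lr} J.~Lok and E.~Rebrova. Subspace-constrained randomized coordinate descent for linear systems with good low-rank matrix approximations. Preprint, 2025.
\bibitem[Montanari(2008)]{mont} A.~Montanari. Estimating random variables from random sparse observations. \emph{European Transactions on Telecommunications}, 19, 2008.
\bibitem[Mulayoff and Michaeli(2023)]{mm} R.~Mulayoff and T.~Michaeli. Exact mean square linear stability analysis for SGD. arXiv:2306.07850, 2023.
\bibitem[Raghavendra and Tan(2012)]{rt} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.
\bibitem[Seymour and Zaslavsky(1984)]{sz} P.~D. Seymour and T.~Zaslavsky. Averaging sets: a generalization of mean values and spherical designs. \emph{Advances in Mathematics}, 52, 1984.
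\bibitem[Sharan et~al.(2019)]{ssv} V.~Sharan, A.~Sidford and G.~Valiant. Memory-sample tradeoffs for linear regression with small error. arXiv:1904.08544, 2019.
\bibitem[Tropp et~al.(2017)]{tyuc} J.~A. Tropp, A.~Yurtsever, M.~Udell and V.~Cevher. Fixed-rank approximation of a positive-semidefinite matrix from streaming data. \emph{NIPS}, 2017.
\bibitem[Tsedenov and Kovalev(2026)]{tk} A.~Tsedenov and D.~Kovalev. An optimal second-order algorithm for finite-sum optimization under average smoothness and convexity. arXiv:2610.10495, 2026.
\bibitem[Xiao and Zhang(2014)]{xz} L.~Xiao and T.~Zhang. A proximal stochastic gradient method with progressive variance reduction. \emph{SIAM Journal on Optimization}, 24, 2014.
\bibitem[Zhang et~al.(2026)]{zclz} X.~Zhang, L.~Chen, Z.~Li and J.~Zhang. Near-optimal second-order convex finite-sum optimization under individual smoothness. arXiv:2610.42040, 2026.
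\end{thebibliography}

\appendix
\section{Theoretical Analysis: Proofs}
For matrices, $\norm\cdot$ is the operator norm and $\ip\cdot\cdot$ is the Frobenius inner product. We write $\norm v_Y^2=v^\top Yv$.

\subsection{Stable stepsizes: proof of Proposition~\ref{prop:stable}}
On symmetric matrices, define the self-adjoint operators $\mathcal LX=HX+XH$ and $\Psi X=\E_iA_iXA_i$. Both $\Psi$ and $\mathcal L^{-1}X=\int_0^\infty e^{-tH}Xe^{-tH}dt$ preserve positive semidefiniteness. For any operator $\mathcal T$ with this property, splitting $X$ into positive and negative parts gives
\begin{equation}\label{eq:abs}
|\ip X{\mathcal TX}|\leq\ip{|X|}{\mathcal T|X|}.
\end{equation}
The quantity $\ip X{\mathcal LX}=2\Tr(HX^2)$ is the same for $X$ and $|X|$. Hence $\gamma_\ast|\ip X{\Psi X}|\leq\ip X{\mathcal LX}$ for all symmetric $X$.

(a) We build a norm in which the usual SVRG argument works. The spectrum of $\mathcal L$ lies in $[2\mu,2L]$. Therefore $\mathcal K=\mathcal L^{-1}(\frac{\gamma_\ast}4\Psi+\frac\mu2\mathrm{Id})$ is self-adjoint, with norm at most $1/2$, for the inner product $\ip\cdot{\mathcal L\,\cdot}$. Let $Y=\sum_{j\geq0}\mathcal K^jI\succeq I$. Then
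\[
Z:=\mathcal LY=2H+\tfrac{\gamma_\ast}4\Psi Y+\tfrac\mu2Y,\qquad
\norm Z_F^2\leq2L\ip Y{\mathcal LY}\leq8L\ip I{\mathcal LI}\leq16L^2d .
\]
Thus $\Psi Y\preceq4Z/\gamma_\ast$, $Y\preceq2Z/\mu$ and $2H\preceq Z\preceq4\kappa\sqrt d\,H$.

The error $e_t=\theta_t-\theta^\ast$ satisfies $e_{t+1}=e_t-\gamma(A_ie_t-(A_i-H)e_0)$, so
\begin{align*}
\E_i\norm{e_{t+1}}_Y^2&\leq\norm{e_t}_Y^2-\gamma\norm{e_t}_Z^2+2\gamma^2\big(\norm{e_t}_{\Psi Y}^2+\norm{e_0}_{\Psi Y}^2\big)\\
&\leq\norm{e_t}_Y^2-\tfrac{4\gamma}5\norm{e_t}_Z^2+\tfrac\gamma5\norm{e_0}_Z^2 .
\end{align*}
Summing over $t<T$ gives
\[
\frac1T\sum_{t<T}\E\norm{e_t}_Z^2\leq\frac54\Big(\frac2{\gamma\mu T}+\frac15\Big)\norm{e_0}_Z^2\leq\frac12\norm{e_0}_Z^2 .
\]
By convexity each epoch halves the expected squared $Z$-norm of the error. Comparing $Z$ with $H$ proves (a).

(b) Let $G_1,G_2,\dots$ be independent copies of $I-\gamma A_i$, and let $\mathcal TX=\E\,G_1XG_1=X-\gamma\mathcal LX+\gamma^2\Psi X$. If $\gamma>\gamma_\ast$, the top eigenvalue $\varrho$ of $\mathcal T$ exceeds $1$. By~\eqref{eq:abs} it has an eigenvector $X\neq0$ with $0\preceq X\preceq I$.

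Write $\bar g=g(\bar\theta)$. Reversing the order of the samples shows that $\theta_t-\bar\theta$ has the law of $u_t=-\gamma\sum_{j<t}G_1\cdots G_j\bar g$. Moreover,
\[
2\E\norm{u_{t+1}}^2+2\E\norm{u_t}^2\geq\E\norm{u_{t+1}-u_t}^2=\gamma^2\bar g^\top(\mathcal T^tI)\bar g\geq\gamma^2\varrho^t\,\bar g^\top X\bar g .
\]
This proves (b) whenever $XH(\bar\theta-\theta^\ast)\neq0$. \qed

\subsection{AM and CM: proof of Propositions~\ref{prop:am} and~\ref{prop:cm}}
Let $R=H-\hat H$. Since $A_i-H=R_i/(Np_i)-R$ is centered, for $X\succeq0$ we have
\begin{equation}\label{eq:split}
\E_i\Tr(A_iXA_iX)=\Tr(HXHX)-\Tr(RXRX)+v(X),\qquad v(X)=\sum_i\frac{\norm{X^{1/2}R_iX^{1/2}}_F^2}{N^2p_i}.
\end{equation}
The first two terms add up to at most $L\Tr(XHX)$. For both methods $\hat H=H_S$. The second moments of the $a_i$ and of the $b_i$ are $H_S$ and $R$, and their cross moment is $\Pi^\top H(I-\Pi)=0$. In particular $0\preceq R\preceq H$.

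\emph{Lower bounds on $\gamma_\ast$.} In both cases $R_i=\frac12(b_ic_i^\top+c_ib_i^\top)$ and $p_i\propto\norm{b_i}\norm{c_i}$, with $c_i=b_i$ for AM and $c_i=2a_i+b_i$ for CM. We have
\[
\norm{X^{1/2}R_iX^{1/2}}_F^2\leq(b_i^\top Xb_i)(c_i^\top Xc_i)\leq\norm{b_i}\norm{c_i}\norm{Xb_i}\norm{Xc_i},
\]
and hence
\begin{equation}\label{eq:v}
v(X)\leq\Big(\frac1N\sum_i\norm{b_i}\norm{c_i}\Big)\Big(\frac1N\sum_i\norm{Xb_i}\norm{Xc_i}\Big).
\end{equation}
For AM the right side is $\tau_S\Tr(XRX)\leq\tau_S\Tr(XHX)$. For CM the second moment of the $c_i$ is $4H_S+R\preceq4H$. By Cauchy--Schwarz the two factors are then at most $2\sqrt{\tau_0\tau_S}$ and $2\Tr(XHX)$. Both bounds now follow from~\eqref{eq:threshold}.

\emph{The converse for CM.} Since $0\preceq R\preceq H$, the left side of~\eqref{eq:split} is at least $v(X)$. Let $f(i)=\norm{X^{1/2}R_iX^{1/2}}_F$, with $L^p$ norms taken for uniform $i$. By Cauchy--Schwarz, $v(X)\geq\norm f_1^2$ for every sampling.

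The function $f^2$ is a sum of squares of quadratic polynomials in $x_i$, so $\norm f_2$ and $\norm f_4$ take their Gaussian values. Hypercontractivity bounds the $L^4$ norm of a Gaussian quadratic polynomial by three times its $L^2$ norm. Minkowski's inequality then gives $\norm f_4\leq3\norm f_2$, and H\"older's inequality gives $\norm f_2\leq9\norm f_1$. For a Gaussian point the parts $a$ and $b$ are independent and centered, and the residual is $(ab^\top+ba^\top)+bb^\top$. Therefore
\[
81\,v(X)\geq\norm f_2^2\geq2\Tr(XH_S)\Tr(XR)+\Tr(XR)^2\geq\Tr(XH)\Tr(XR).
\]

Let $Q$ have the eigenvectors of $H$ and the eigenvalues $\min(1,\lambda_{2k}/\lambda_j)$. Put $\sigma=\Tr(QH)=2k\lambda_{2k}+\tau_{2k}$. The matrix $Q^{1/2}H_SQ^{1/2}$ has rank $k$ and norm at most $\lambda_{2k}$, so $\Tr(QR)\geq\sigma/2$. Also $\Tr(QHQ)\leq\sigma$. For $X=I+\sqrt{\tau_0/\sigma}\,Q$ we obtain
\[
\Tr(XH)\geq\tau_0,\qquad\Tr(XR)\geq\tfrac12\sqrt{\tau_0\sigma},\qquad\Tr(XHX)\leq4\tau_0 .
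\]
Hence $2/\gamma_\ast\geq\sqrt{\tau_0\sigma}/648\geq\sqrt{\tau_0\tau_{2k}}/648$. \qed

\subsection{Finite precision: proof of Proposition~\ref{prop:upper}}
A $d\times d$ matrix of rank at most $k$ and norm at most $1$ is a product $UV^\top$ of $d\times k$ matrices of norm at most $1$. By the volumetric bound on nets, it can be encoded within distance $\epsilon$, by a matrix of rank at most $k$, using $O(kd\log(1+4/\epsilon))$ bits.

(a) Let $S$ hold the top $k$ eigenvectors, so that $\norm\Pi=1$ and $\tau_S=\tau_k$. The summary encodes a matrix $\Pi'$ of rank at most $k$ with $\norm{\Pi'-\Pi}^2\leq\mu_0/L_0$. Take $R_i=b_i'b_i'^\top$ with $b_i'=(I-\Pi')^\top x_i$, and $p_i\propto\norm{b_i'}^2$. Each $\hat H_i$ vanishes as a quadratic form on $\ker\Pi'$, and such matrices form a space of dimension at most $kd$.

The second moment $R'$ of the $b_i'$ satisfies $R'\preceq2(H-H_S)+2\mu I\preceq4H$. Since $\tau_k\geq\mu d/2$, we also have $\Tr R'\leq6\tau_k$. Inequality~\eqref{eq:v} gives $v(X)\leq24\tau_k\Tr(XHX)$, which proves (a).

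(b) Let $P$ have the eigenvectors of $H$, with eigenvalue $1/(2k\lambda_j)$ if $j\leq k$ or $j>d-k$, and $1/\tau_k$ otherwise. Then $\Tr(PH)\leq2$. The SVRG threshold for the data $P^{1/2}x_i$ is $2/\Tr(PH)$, so $P$ is stable with $p_i\propto x_i^\top Px_i$. Its rate is $\lambda_{d-k}/\tau_k$, because $\tau_k\geq2k\lambda_{d-k}$.

The matrix $P$ is a multiple of $I$ plus a matrix of rank at most $2k$, and $I/(dL_0)\preceq P\preceq I/\mu_0$. The stated number of bits therefore encodes a symmetric $P'$ with $\frac12P\preceq P'\preceq\frac32P$. Condition~\eqref{eq:Pstable} is preserved when $P$ decreases, so $\frac23P'$ is stable and loses at most a factor $3$ in the rate. \qed

\subsection{A decomposition lemma}
The Hessian of the perturbed data will contain a linear function of a Gaussian matrix $W$, while each point reveals only one product $Wz_i$. The lemma shows that the pieces of any such decomposition are large, even if it is only required to hold on an exponentially small set. The proof conditions on a few extra samples, an idea taken from the pinning lemmas of \citet{mont} and \citet{rt}. The samples are drawn in proportion to the norms of the pieces, as in Maurey's empirical method.

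\begin{lemma}\label{lem:key}
Let $W\in\R^{m\times n}$ be standard Gaussian, let $q\geq1$ be an integer, and let $\ln(N+1)\leq m$. Let $\Sigma\succeq0$ be a nonzero $n\times n$ matrix with $\Tr\Sigma\geq100q\norm\Sigma$. Let $\mathcal P$ be an orthogonal projection of $\R^{m\times n}$ whose kernel has dimension at most $mq$. Fix vectors $z_i\in\R^n$ and Borel maps $\phi_i:\R^m\to\R^{m\times n}$. Suppose that, on an event $\Omega$ of probability at least $e^{-mq}$,
\[
\sum_{i=1}^N\phi_i(Wz_i)=\mathcal P(W\Sigma)\qquad\text{and}\qquad\sum_{i=1}^N\norm{\phi_i(Wz_i)}_F\leq V,
\]
where $V>0$ is a constant. Then $V^2\geq m(\Tr\Sigma)^2/160$.
\end{lemma}

\begin{proof}
By scaling, assume $\norm\Sigma=1$. Draw $W$ conditionally on $\Omega$. Given $W$, draw $i_1,\dots,i_q$ independently, each equal to $i$ with probability $\norm{\phi_i(Wz_i)}_F/V$ and to $0$ with the remaining probability. Set $z_0=0$. Let $\xi_t$ be $\phi_{i_t}(Wz_{i_t})$ rescaled to have Frobenius norm $V$, with $\xi_t=0$ if $i_t=0$. Then
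\begin{equation}\label{eq:xi}
\E[\xi_{t+1}\mid W,i_1,\dots,i_t]=\mathcal P(W\Sigma).
\end{equation}
Let $\mathcal F_t$ be generated by the pairs $(i_r,Wz_{i_r})$ for $r\leq t$. Put $M_t=\E[W\mid\mathcal F_t]$ and $\Delta_t=W-M_t$.

\emph{Step 1: three moment bounds.} Let $\E_0$ refer to an unconditioned Gaussian $W$ with independent indices that are uniform on $\{0,\dots,N\}$. Relative to this law, ours has density at most $e^{mq}(N+1)^q\leq e^{2mq}$. Jensen's inequality gives
\begin{equation}\label{eq:dv}
\E\psi\leq2mq+\ln\E_0e^\psi ,
\end{equation}
and $2mq$ can be replaced by $mq$ if $\psi$ depends only on $W$.

First take $\psi=-\frac12\norm{W\Sigma^{1/2}}_F^2$, for which $\E_0e^\psi=\det(I+\Sigma)^{-m/2}\leq2^{-m\Tr\Sigma/2}$. Then take $\psi=\frac14\norm{\mathcal P^\perp W}_F^2$, for which $\E_0e^\psi\leq2^{mq/2}$. We get
\begin{equation}\label{eq:mom}
\E\norm{W\Sigma^{1/2}}_F^2\geq m\ln2\,\Tr\Sigma-2mq,\qquad\E\norm{\mathcal P^\perp W}_F^2\leq6mq .
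\end{equation}

Next let $Q$ be the orthogonal projector on the span of $z_{i_1},\dots,z_{i_q}$. The matrix $M_q$ is a Borel function of the indices and of $WQ$, and $M_qQ=WQ$ almost surely. Take
\[
\psi=\tfrac14\norm{WQ}_F^2+\ip{M_qQ^\perp}W-\tfrac12\norm{M_qQ^\perp}_F^2 .
\]
Under $\E_0$ and given the indices, $WQ$ and $WQ^\perp$ are independent. Integrating $WQ^\perp$ first gives $\E_0e^\psi\leq2^{mq/2}$. Under our law, $\E\psi=\frac14\E\norm{M_qQ}_F^2+\frac12\E\norm{M_qQ^\perp}_F^2$. Thus~\eqref{eq:dv} gives
\begin{equation}\label{eq:M}
\E\norm{M_t}_F^2\leq\E\norm{M_q}_F^2\leq10mq\qquad(0\leq t\leq q).
\end{equation}

\emph{Step 2: every sample moves the conditional mean.} Fix $t<q$. We use in turn that $\xi_{t+1}$ is $\mathcal F_{t+1}$-measurable, identity~\eqref{eq:xi}, and $\E[\Delta_t\mid\mathcal F_t]=0$:
\[
\E\ip{\xi_{t+1}}{M_{t+1}-M_t}=\E\ip{\xi_{t+1}}{\Delta_t}=\E\ip{\mathcal P(W\Sigma)}{\Delta_t}=\E\ip{\mathcal P(\Delta_t\Sigma)}{\Delta_t}.
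\]
For every matrix $\Delta$,
\[
\ip{\mathcal P(\Delta\Sigma)}\Delta=\norm{\Delta\Sigma^{1/2}}_F^2-\ip{\Delta\Sigma}{\mathcal P^\perp\Delta}\geq\tfrac12\norm{\Delta\Sigma^{1/2}}_F^2-\tfrac12\norm{\mathcal P^\perp\Delta}_F^2 .
\]
Orthogonality of conditional expectations gives
\[
\E\norm{\Delta_t\Sigma^{1/2}}_F^2\geq\E\norm{W\Sigma^{1/2}}_F^2-\E\norm{M_t}_F^2,\qquad
\E\norm{\mathcal P^\perp\Delta_t}_F^2\leq\E\norm{\mathcal P^\perp W}_F^2 .
\]
With~\eqref{eq:mom} and~\eqref{eq:M} we conclude that
\[
\E\ip{\xi_{t+1}}{M_{t+1}-M_t}\geq\tfrac m2(\ln2\,\Tr\Sigma-18q)\geq\tfrac m4\Tr\Sigma .
\]

\emph{Step 3: summing the increments.} Since $\norm{\xi_{t+1}}_F\leq V$, each of the $q$ martingale increments has second moment at least $(m\Tr\Sigma)^2/(16V^2)$. By~\eqref{eq:M} these second moments add up to at most $10mq$. The claim follows.
\end{proof}

\subsection{Optimality: proof of Proposition~\ref{prop:main}}
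\textbf{The change of coordinates.} Let $m=\lfloor d/8\rfloor$, $n=d-3m-k$ and $q=\lceil(B+1)/m\rceil$. Then $k\leq m$, $d\leq16m$, $n\geq d/2$ and $\ln(N+1)\leq m$. For $C$ large enough we also have $k\geq28800\,q$.

Work in an eigenbasis of $H$, and split $x=(x',x'',x''')$ into its first $n$, middle $3m$ and last $k$ coordinates. For a $d\times d$ matrix $M$, write $M''$ for its middle diagonal block. Define the $n\times n$ matrices
\[
\Gamma=\operatorname{diag}\big(\min(\lambda_j,\lambda_k)\big),\qquad D=\operatorname{diag}\big(\min(1,\lambda_k/\lambda_j)^{1/2}\big).
\]
Every diagonal entry of $\Gamma$ is at least $\lambda_n$, and $n\geq d/2$. Hence
\[
\norm\Gamma=\lambda_k,\qquad\Tr\Gamma\geq k\lambda_k,\qquad\Tr H''\leq\Tr\Gamma,\qquad\tau_k\leq2\Tr\Gamma .
\]
Let $W\in\R^{3m\times n}$ and $W'\in\R^{k\times3m}$ be independent standard Gaussian matrices, and let $\delta=1/(15\sqrt d)$. We define $\tilde x=Jx$ by
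\[
\tilde x'=x',\qquad\tilde x''=x''+\delta WDx',\qquad\tilde x'''=x'''+\delta W'\tilde x'' .
\]
Let $\mathcal E$ be the event that $\norm W$ and $\norm{W'}$ are at most $3\sqrt d$. By the standard tail bound for the norm of a Gaussian matrix, $\Pr(\mathcal E)\geq1-2e^{-d/2}$. On $\mathcal E$, the matrix $J$ is a product of two matrices within $1/5$ of $I$, so $\norm{J-I}\leq1/2$.

The first diagonal block of $\tilde H=JHJ^\top$ equals that of $H$. Thus $\norm{\tilde H}\geq L$ and $\gamma_\ast\leq2/L$. The middle block is
\begin{equation}\label{eq:mid}
\tilde H''=H''+\delta^2W\Gamma W^\top,\qquad\text{with }\Tr\tilde H''\leq2\Tr\Gamma\text{ on }\mathcal E .
\end{equation}
From now on $A_i$, $R_i$ and $\hat H$ refer to the data $\tilde x_i$.

Fix a string $s$ and a matrix $P\succ0$, neither depending on $J$. Let $\beta$ be the $m$-th largest eigenvalue of $(P^{-1})''$. Arrange orthonormal eigenvectors of this block, by decreasing eigenvalue, into three $3m\times m$ matrices $U_0,U_1,U_2$. We show that a small $\beta$ makes $P$ unstable, and that a large $\beta$ makes it slow.

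\medskip\noindent\textbf{Claim A.} \emph{There is a universal $c_0>0$ such that, if $\beta\leq c_0\tau_k$, then}
\[
\Pr(\mathcal E\text{ holds, the summary is }s,\text{ and }P\text{ is stable})\leq2e^{-mq}.
\]

The matrices $W_j=U_j^\top W\in\R^{m\times n}$ are independent and standard Gaussian. With $r=\Tr\Gamma/\lambda_k\geq k$, Markov's inequality gives
\[
\Pr\big(\Tr(W_1\Gamma W_1^\top)\leq\tfrac m2\Tr\Gamma\big)\leq e^{mr/4}\det(I+\Gamma/\lambda_k)^{-m/2}\leq e^{mr/4}\,2^{-mr/2}\leq e^{-mq}.
\]
Fix $W'$, $W_0$ and $W_1$, with $W_1$ outside this exceptional event. Let $\Omega$ be the set of $W_2$ for which the event of the claim holds. By Fubini's theorem it suffices to show that $\Pr(\Omega)<e^{-mq}$. Suppose otherwise. Then $\Omega$ is nonempty, so $\norm{W_1}\leq3\sqrt d$.

The singular value decomposition of $\Gamma W_1^\top$ provides a matrix $O\in\R^{n\times m}$ with orthonormal columns such that $\Sigma=\Gamma W_1^\top O^\top\succeq0$. The trace of $\Sigma$ is the nuclear norm of $\Gamma W_1^\top$, so
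\begin{equation}\label{eq:Sigma}
\Tr\Sigma\geq\frac{\Tr(W_1\Gamma W_1^\top)}{\norm{W_1}}\geq\frac{m\Tr\Gamma}{6\sqrt d},\qquad\norm\Sigma\leq3\sqrt d\,\lambda_k .
\end{equation}
In particular $\Tr\Sigma/\norm\Sigma\geq k/288\geq100q$.

Define the linear map $\Phi(M)=\delta^{-2}U_2^\top M''U_1O^\top$. By~\eqref{eq:mid}, $\Phi(\tilde H)=\Phi(H)+W_2\Sigma$. Let $\mathcal P$ be the orthogonal projection with kernel $\Phi(\mathcal V_s+\R H)$. This kernel has dimension at most $B+1\leq mq$.

The point $\tilde x_i$ depends on $W_2$ only through $W_2z_i$, where $z_i=Dx_i'$. We may therefore define
\[
\phi_i(W_2z_i)=\tfrac1N\,\mathcal P\Phi\big(\tilde x_i\tilde x_i^\top-h_i(s,\tilde x_i)\big).
\]
On $\Omega$ we have $\hat H\in\mathcal V_s$, so $\mathcal P\Phi(\hat H)=0$. It follows that
\[
\sum_i\phi_i=\mathcal P\Phi(\tilde H-\hat H)=\mathcal P(W_2\Sigma),\qquad\sum_i\norm{\phi_i}_F=\E_i\norm{\mathcal P\Phi(A_i)}_F .
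\]
The second identity holds whatever the probabilities $p_i$ are.

Now apply~\eqref{eq:Pstable} with $X$ the orthogonal projector on the columns of $U_1$ and $U_2$, placed in the middle block. Since $A_i$ is symmetric and $\norm{XP^{-1}X}\leq\beta$,
\[
2\,\E_i\norm{U_2^\top A_i''U_1}_F^2\leq\E_i\norm{XA_iX}_F^2\leq2\beta\Tr\tilde H''\leq4\beta\Tr\Gamma .
\]
Hence $\sum_i\norm{\phi_i}_F\leq V$ on $\Omega$, with $V^2=2\beta\delta^{-4}\Tr\Gamma$. Lemma~\ref{lem:key} and~\eqref{eq:Sigma} give
\[
\frac{2\beta\Tr\Gamma}{\delta^4}\geq\frac m{160}\cdot\frac{m^2(\Tr\Gamma)^2}{36d},\qquad\text{that is,}\qquad\beta\geq\frac{(m/d)^3}{11520\cdot15^4}\Tr\Gamma .
\]
As $m/d\geq1/16$ and $\Tr\Gamma\geq\tau_k/2$, this contradicts $\beta\leq c_0\tau_k$ for a small enough universal $c_0$. Claim A is proved.

\medskip\noindent\textbf{Claim B.} $\Pr\big(\lambda_{\min}(P\tilde H)\geq10^6\lambda_{d-k}/\beta\big)\leq e^{-mq}$.

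\medskip
For $u\in\R^k$, the vector $w=(0,-\delta W'^\top u,u)$ satisfies $w^\top\tilde x_i=u^\top x_i'''$. Therefore $w^\top\tilde Hw\leq\lambda_{d-k}\norm u^2$. Since $\lambda_{\min}(P\tilde H)P^{-1}\preceq\tilde H$, the event of the claim implies
\[
\norm{(0,-\delta W'^\top u,u)}_{P^{-1}}\leq10^{-3}\sqrt\beta\,\norm u\qquad\text{for all }u .
\]
If no matrix $W'$ has this property we are done. Otherwise fix one, $\bar W$. For any other such $W'$, subtracting the two vectors gives
\[
\delta\sqrt\beta\,\norm{U_0^\top(W'-\bar W)^\top u}\leq\norm{(0,\delta(W'-\bar W)^\top u,0)}_{P^{-1}}\leq2\cdot10^{-3}\sqrt\beta\,\norm u .
\]
Thus $\norm{(W'-\bar W)U_0}_F\leq0.03\sqrt{kd}\leq0.12\sqrt{km}$. The matrix $W'U_0$ is standard Gaussian in dimension $km$. Bounding its density by the maximum, a ball of radius $\epsilon\sqrt{km}$ has probability at most $(\epsilon\sqrt e)^{km}$. For $\epsilon=0.12$ this is at most $e^{-km}\leq e^{-mq}$. Claim B is proved.

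\medskip\noindent\textbf{Conclusion.} For (a), apply Claim A to each string $s$ with $P=I/(c_0\tau_k)$, for which $\beta=c_0\tau_k$. Outside the excluded events this $P$ is unstable, so $\gamma_\ast<1/(c_0\tau_k)$.

For (b), take $P=P(s)$ for each string $s$. Apply Claim A if $\beta\leq c_0\tau_k$, and Claim B otherwise. Outside the excluded events, the preconditioner is either unstable or has rate below $10^6\lambda_{d-k}/(c_0\tau_k)$.

There are $2^B\leq2^{mq}$ strings. The total probability of failure is therefore at most
\[
2e^{-d/2}+4\cdot2^{mq}e^{-mq}\leq2e^{-d/2}+4e^{-0.3m}\leq6e^{-d/54}.
\]
Taking $C\geq10^6/c_0$ completes the proof. \qed

\end{document}
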